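# Beyond Range Penalization: Sharp Limits of Polar Pattern Recovery in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the pattern recovery guarantee for range-penalized federated learning can be improved by changing the penalty. With $m$ clients, the range needs the extreme coefficients to be separated from the others by order $m\sqrt{\log m}$ noise levels in the worst case, and it can fail when two features have correlation of order $1/m$. We show that, to first order, there is a smallest seminorm that recovers polar clusters. It is a sorted penalty with Laplace-type scores. For a fixed number of orthonormal features, the least separation attainable by any seminorm is $(2\sqrt2/3+o(1))(\log m)^{3/2}$. The excess over the information-theoretic order $\sqrt{\log m}$ is due to homogeneity, and we construct a convex penalty that removes it. Finally, a correlation of $(1+o(1))/\log m$ between two features defeats every row-separable seminorm, whatever the signal strength and tuning. This order is also sharp.

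## I. Introduction

Suppose that each of $m$ clients holds a linear regression $(X_k,y_k)$ on the same $p$ features. Collect the coefficients in $B=[b_1,\dots,b_m]=[\beta_1,\dots,\beta_p]^T$ and estimate them by
$$
\hat B=\arg\min_B\ \tfrac12\sum_{k=1}^m\|y_k-X_kb_k\|_2^2+\Omega(B). \tag{1}
$$
She, Hu and Sun [1] take $\Omega(B)=\lambda\sum_j\mathcal R(\beta_j)$, where $\mathcal R(\beta)=\max_k\beta_k-\min_k\beta_k$. This penalty makes shared rows uniform and clusters personalized rows at their two extremes. We call the index sets of the maximum and of the minimum the *poles* of a row. The poles of all rows form the *polar pattern*.

Theorem 10 of [1] recovers this pattern under an incoherence condition and a gap condition. For orthonormal designs, noise level $\sigma$ and poles of size at least $s$, it requires a gap of order $\sigma(m/s)\sqrt{\log(mp)}$ between each pole and the other entries. When a few clients are extreme, the requirement thus grows linearly with the size of the federation. We ask how much of this cost can be avoided by any penalty.

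With at most $J$ personalized rows, the answer is governed by
$$
\Gamma=\frac{2\sqrt2}{3}\big\{\log^{3/2}(mJ)-\log^{3/2}(sJ)\big\},\qquad \mathcal E=\log\frac ms+\sqrt{\log(mp)}. \tag{2}
$$
Here $\Gamma\asymp\log(m/s)\sqrt{\log(mJ)}$. The remainder $\mathcal E$ is $o(\Gamma)$ when $m/s\to\infty$ and $\log p\lesssim\log(mJ)$.

1. **Smallest penalty.** Every convex penalty that recovers polar patterns grows, up to rearrangement of the clients, at least as fast as an explicit sorted seminorm. A slightly larger sorted seminorm does recover them (Theorems 3 and 5).
2. **Gap.** The least gap over all seminorms is $\sigma\Gamma+O(\sigma\mathcal E)$. Any seminorm that leaves intermediate values unshrunk, a design goal of [1], pays the full factor $m/s$ (Theorem 6).
3. **Homogeneity.** A convex penalty that is not a seminorm needs only a gap of order $\sigma\sqrt{\log(mp)}$ (Theorem 7).
4. **Coherence.** The best row-separable seminorm tolerates design coherence of order $1/\log(m/s)$, with sharp constant $1/2$ when $J\ge m/s$ (Theorems 5 and 8).

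For $s=1$ and fixed $p\ge J\ge2$, the results read as follows.

| Penalty | Least gap, in units of $\sigma$ | Coherence tolerated |
|---|---|---|
| Range | $\asymp m\sqrt{\log m}$ | at most $1/(m-2)$ |
| Best seminorm | $\sim\frac{2\sqrt2}{3}(\log m)^{3/2}$ | $\asymp1/\log m$, if row-separable |
| Best convex penalty | $\asymp\sqrt{\log m}$ | not determined here |

Besides [1], the closest work is that of Bach [2]. He places the range and the pairwise-difference penalty in the family of sorted seminorms used below, and gives sufficient conditions for level-set recovery. Pattern recovery is also well understood for a given SLOPE norm [3], [4] or polyhedral gauge [5]. Weights have been designed for recovery within the fused lasso family [6] and the SLOPE family [7]. Exact pooling of a majority of tasks by pairwise fusion is proved in [8], and nonconvex fusion is studied in [9].

Our lower bounds assume neither symmetry nor polyhedrality, and the main gap bound does not assume separability. Optimization over general convex penalties appears in [10], [11], for estimation error and for recovery from linear measurements. We borrow the large-signal limit from Bellec [12] and the noiseless necessary condition for recovery from [5]. The new ingredient is a *peeling* argument. Holding a pole together forces the penalty to increase when one client is removed from it, and these increases accumulate harmonically over the pole sizes.

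Section II introduces the seminorms and Section III the statistical setting. Section IV contains the main results, and Section V summarizes them. The remaining proofs are in the Appendix.

*Notations.* Throughout, $m=2n\ge4$ is even, $1\le s<n$ and $1\le J\le p$. We write $[a]=\{1,\dots,a\}$ and $H_a=\sum_{l\le a}1/l$, and $\beta_{(1)}\ge\dots\ge\beta_{(m)}$ for the ordered entries of $\beta$. For $T\subset[m]$, $1_T$ is its indicator, $x_T=1_T-(|T|/m)1_{[m]}$, and $\operatorname{avg}_Tz$ is the mean of $z$ over $T$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$.

Both poles of a uniform vector equal $[m]$. The set $\mathcal V_s$ consists of the vectors whose poles both have size at least $s$. The *gap* of a nonuniform vector is the least distance from either extreme value to a different value of the vector. A success probability $\delta\in(0,1)$ is fixed, and constants depend only on $\delta$.

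## II. Sorted Seminorms with Laplace Scores

Call $w\in\mathbb R^m$ a *score vector* if $w_1\ge\dots\ge w_m$ and $w_{m+1-a}=-w_a$. Put $F(a)=\sum_{l\le a}w_l$ and $\bar w_a=F(a)/a$. Then $F$ is concave, $F(a)=F(m-a)$, and
$$
\Lambda_w(\beta)=\sum_{a=1}^m w_a\beta_{(a)}=\int_{\mathbb R}F(|\{k:\beta_k>t\}|)\,dt \tag{3}
$$
is a seminorm that vanishes on uniform vectors. The range has scores $(1,0,\dots,0,-1)$. By the standard description of Lovász extensions [2, Section 2], $r\in\partial\Lambda_w(\beta)$ if and only if
$$
\operatorname{avg}_Tr\le\bar w_{|T|}\quad\text{for all nonempty }T, \tag{4}
$$
with equality whenever $T$ is an upper level set of $\beta$, including $T=[m]$.

**Lemma 1.** *Let $\beta\in\mathcal V_s$ and $\hat\beta=\operatorname{prox}_{\Lambda_w}(\beta+z)$.*

*(i) $\|\hat\beta-\beta\|_\infty\le\bar w_s+\|z\|_\infty$.*

*(ii) Suppose $|\operatorname{avg}_Tz-\operatorname{avg}_Sz|\le\bar w_{|T|}-\bar w_{|S|}$ for each pole $S$ of $\beta$ and each nonempty $T\subset S$. If $\beta$ is uniform or has gap larger than $\bar w_s+\bar w_n+2\|z\|_\infty$, then $\hat\beta$ has the same poles as $\beta$.*

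The margin $\bar w_{a-1}-w_a$ measures how firmly a pole of size $a$ holds each member. We can prescribe these margins. Given $0\le d_1\le\dots\le d_n$, define the score vector $w(d)$ by
$$
w_a(d)=d_n-d_a+\sum_{l=a}^n\frac{d_l}{l},\qquad a\le n. \tag{5}
$$

**Lemma 2.** *For $w=w(d)$ and $a\le n$, we have $\bar w_a=d_n+\sum_{l=a+1}^nd_l/l$. The margin $\bar w_{a-1}-w_a$ equals $d_a$ for $2\le a\le n$ and is at least $d_n$ for $a>n$. If $d_a/a$ is nonincreasing, then*
$$
\bar w_i-\bar w_a\ge(1-i/a)\,d_{a\wedge n},\qquad 1\le i\le a\le m.
$$

Unit margins give $e:=w(1,\dots,1)$. Its entries $e_a=\sum_{l=a}^n1/l$ approximate the quantiles of a Laplace distribution. We write $\ell=\bar e_s=1+H_n-H_s$.

We also use the score vector $g$ defined by $\bar g_a=(1/a-1/m)^{1/2}$. For $i\le a$ it satisfies
$$
\bar g_i-\bar g_a\ge i^{-1/2}-a^{-1/2}\ge\frac{1-i/a}{2\sqrt a}. \tag{6}
$$

**Remark 1 (Computation).** As for SLOPE [3], the proximity operator of $\Lambda_w$ is computed by one sort and one isotonic regression, at cost $O(m\log m)$. It can replace the server step of [1] with no change on the client side.

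## III. Penalized Federated Regression

Let $y_k=X_kb_k^*+\epsilon_k$ with independent $\mathcal N(0,\sigma^2)$ errors. The Gram matrices $\Sigma_k=X_k^TX_k$ have unit diagonal. The *coherence* of the design is $\max_{k,j}\sum_{l\ne j}|\Sigma_k[j,l]|$, always assumed less than one. A design of coherence zero is *orthonormal*.

A *penalty* is a finite convex function on $\mathbb R^{p\times m}$ that is unchanged when a constant is added to any row. Thus shared parameters are not penalized, as in [1]. All seminorms below are penalties in this sense. A seminorm is *separable* if it has the form $\sum_j\Omega_j(\beta_j)$, where the row seminorms may differ.

Let $Z$ have columns $X_k^T\epsilon_k$. Each of its rows $z_j$ is $\mathcal N(0,\sigma^2I_m)$. The optimality condition for (1) is
$$
R:=Z-\big[\Sigma_k(\hat b_k-b_k^*)\big]_{k\le m}\in\partial\Omega(\hat B), \tag{7}
$$
and the rows of $R$ sum to zero. For orthonormal designs, $\hat B=\operatorname{prox}_\Omega(Y)$ and $R=Y-\hat B$, where $Y=B^*+Z$.

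**Definition.** Let $\mathcal S(G)$ be the set of matrices with all rows in $\mathcal V_s$ and at most $J$ nonuniform rows, each of gap at least $G>0$. A penalty is *$G$-faithful* if, for every $B^*\in\mathcal S(G)$, the estimate $\hat B$ has the polar pattern of $B^*$ with probability at least $\delta$.

**Remark 2 (Degenerate Seminorms).** Suppose all clients share one Gram matrix, and a separable seminorm has $\Omega_j(1_A)=0$ for some $\emptyset\ne A\subsetneq[m]$. Then row $j$ of every subgradient is orthogonal to $x_A$. By (7), recovering the pattern of $B^*=0$ with any multiple of $\Omega$ forces $\langle z_j,x_A\rangle=0$, which has probability zero.

We will repeatedly use one estimate. If $d_a=\sigma\sqrt{2\log(aJ)}+O(\sigma)$ uniformly in $a$, then
$$
\bar w_s(d)=\sigma\Gamma+O(\sigma\mathcal E),\qquad \bar w_n(d)=O(\sigma\mathcal E). \tag{8}
$$
This follows from Lemma 2, because $\Gamma=\int_s^m\sqrt{2\log(xJ)}\,dx/x$ and the integrand is unimodal and at most $\sqrt{2\log(mJ)}$.

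## IV. Main Results on Pattern Recovery

### A. The Smallest Faithful Penalty

The growth of a penalty is described by its recession function
$$
\Omega_\infty(B)=\lim_{t\to\infty}\Omega(tB)/t=\sup\{\langle R,B\rangle:R\in\operatorname{dom}\Omega^*\},
$$
where $\Omega^*$ is the convex conjugate. For a seminorm, $\Omega_\infty=\Omega$.

Define the *profile* $\omega(\beta)$ as the maximum of $\Omega_\infty(B)/J$ over all $B$ whose first $J$ rows are rearrangements of $\beta$ and whose other rows vanish. The profile takes values in $(-\infty,\infty]$. It is positively homogeneous and invariant under permutations and shifts. If $\Omega=\sum_j\Lambda_w(\beta_j)$, then $\omega=\Lambda_w$.

**Theorem 3.** *Let the design be orthonormal, and put $d^-_a=\sigma(\sqrt{2\log(aJ)}-C_1)_+$ for a sufficiently large constant $C_1$. If a penalty is $G$-faithful for some finite $G$, then*
$$
\omega(\beta)\ge(1-1/m)\,\Lambda_{w(d^-)}(\beta)\qquad\text{for all }\beta\in\mathcal V_s.
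$$

For $k\in S$ and $|S|=a\ge2$, let
$$
v_{S,k}=\frac{1}{a-1}1_{S\setminus\{k\}}-1_{\{k\}}.
$$
Moving in this direction peels client $k$ off $S$ and preserves the sum over $S$.

**Lemma 4 (Peeling).** *Under the assumptions of Theorem 3, let $S$ be a pole of $\beta$ of size $a\ge2$, and let $\beta'=\beta+uv_{S,k}$ with $u\in\mathbb R$. If $\beta,\beta'\in\mathcal V_s$, then $\omega(\beta')\ge\omega(\beta)+|u|\,d^-_a$.*

*Proof.* First fix any matrices $B,Z$, and let $R_t$ be the residual for the data $tB+Z$. By Moreau's decomposition, $R_t$ maximizes $t\langle R,B\rangle+\chi(R)$, where $\chi(R)=\langle R,Z\rangle-\frac12\|R\|_F^2-\Omega^*(R)$ is bounded above. Hence $\langle R_t,B\rangle\ge\langle R,B\rangle-(\sup\chi-\chi(R))/t$ for every $R\in\operatorname{dom}\Omega^*$. Since also $R_t\in\operatorname{dom}\Omega^*$,
$$
\langle R_t,B\rangle\to\Omega_\infty(B)\qquad(t\to\infty). \tag{9}
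$$

Assume $u\ne0$. Start from a matrix attaining $\omega(\beta)$, and convert its first $J$ rows into rearrangements of $\beta'$ one at a time. Let $B$ be the current matrix, with $i$ rows unconverted. There are $N=ai$ possible next steps $B\mapsto B+|u|V$, one for each unconverted row and each member of its copy of $S$.

The $N$ variables $\langle Z,V\rangle$ are centered Gaussian. They have a common variance of at least $\sigma^2$, are nonpositively correlated, and sum to zero. Choose $C_0$ such that the standard normal distribution function satisfies $\Phi(\sqrt{2\log N}-C_0)^N<\delta/2$ for all $N$, and put $q_N=\sigma(\sqrt{2\log N}-C_0)_+$. By Slepian's inequality,
$$
\mathbb P\big[\max_V\langle Z,V\rangle\ge q_N\big]>1-\delta/2. \tag{10}
$$

For large $t$ we have $tB\in\mathcal S(G)$. By the reverse Fatou lemma, with probability at least $\delta$ the pattern of $tB$ is recovered for infinitely many integers $t$. Fix $Z$ in this event and in the event (10), and fix a maximizing $V$.

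For those $t$, both $tB$ and $\hat B$ are constant on the support of $V$, so $\langle R_t,V\rangle=\langle Z,V\rangle$. Therefore $\Omega_\infty(B+|u|V)\ge\langle R_t,B\rangle+|u|q_{ai}$, and (9) gives
$$
\Omega_\infty(B+|u|V)\ge\Omega_\infty(B)+|u|\,q_{ai}.
$$
Now sum over $i=J,\dots,1$. We have $\sqrt{2\log(ai)}\ge\sqrt{2\log(aJ)}-\sqrt{2\log(J/i)}$ and $J^{-1}\sum_i\log(J/i)\le1$. Thus $J^{-1}\sum_iq_{ai}\ge d_a^-$ with $C_1=C_0+\sqrt2$. ∎

*Proof of Theorem 3.* Write $\Lambda=\Lambda_{w(d^-)}$, and first consider $x=2\cdot1_{[n]}-1_{[m]}$. Peel client $n$ off the top pole with $u=2$. The result equals $\frac{n+1}{n-1}$ on $[n-1]$ and $-1$ elsewhere. Next peel client $n$ off the new bottom pole with $u=-\frac{2n}{n-1}$. The result is $\frac{n+1}{n-1}x$. Both vectors lie in $\mathcal V_s$ because $s<n$, so Lemma 4 gives
$$
\frac{n+1}{n-1}\,\omega(x)\ge\omega(x)+\Big(2+\frac{2n}{n-1}\Big)d_n^-.
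$$
Hence $\omega(x)\ge(m-1)d_n^-=(1-1/m)\Lambda(x)$.

Now let $\beta\in\mathcal V_s$ be sorted decreasingly. For $a\le n$, obtain $\beta^a\in\mathcal V_s$ by replacing the first $a$ entries with their mean. Then
$$
\beta^{a-1}=\beta^a+u_av_{[a],a},\qquad u_a=\operatorname{avg}_{[a]}\beta-\beta_{(a)}\ge0.
$$
If $u_a>0$, then $[a]$ is the top pole of $\beta^a$. So the step from $\beta^a$ to $\beta^{a-1}$ raises $\omega$ by at least $u_ad_a^-$. By Lemma 2, it raises $\Lambda$ by exactly $u_ad_a^-$.

Averaging the last $n$ entries in the same way leads to a vector $c1_{[m]}+c'x$ with $c'\ge0$. The claimed bound holds for that vector, and adding the increments proves it for $\beta$. ∎

The next theorem is the converse, and it allows correlated features.

**Theorem 5.** *Let $0\le\mu<1/(2\ell+1)$ and $\eta=2\ell\mu/(1-\mu)<1$. For a sufficiently large constant $C_2$, put*
$$
d_a^+=\sigma\big(\sqrt{2\log(aJ)}+C_2\big),\qquad \nu=C_2\sigma\sqrt{\log(mp)},
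$$
$$
w^\circ=w(d^+)+\nu g,\qquad \kappa=\frac{\eta(\bar w_s^\circ+\nu)}{(1-\eta)\ell},\qquad w=w^\circ+\kappa e.
$$
*On every design of coherence at most $\mu$, the seminorm $\sum_j\Lambda_w(\beta_j)$ is $G$-faithful with*
$$
G=\frac{1+2\eta}{1-\eta}\,\sigma(\Gamma+C\mathcal E).
$$

**Remark 3 (Tightness).** For $\mu=0$, this seminorm does not depend on $s$. Its running means $\bar w_a$, $a\le n$, exceed those of $w(d^-)$ by at most $C\sigma\bar e_a+\nu/\sqrt a$. For large $m$ we have $\bar w_a(d^-)\gtrsim\sigma\bar e_a\sqrt{\log(mJ)}$, and $\min_{a\le n}\sqrt a\,\bar e_a\to\infty$. By (3), the bound of Theorem 3 is therefore attained within a factor $1+o(1)$, uniformly in $\beta$, as $m\to\infty$ with $\log p\lesssim\log(mJ)$.

### B. Minimal Gap

A seminorm *leaves intermediate values intact* if, for all data $Y$, its proximity operator satisfies $\hat B_{jk}=Y_{jk}$ whenever $k$ lies in neither pole of $\hat\beta_j$. The range has this property [1, Theorem 3].

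**Theorem 6.** *Let the design be orthonormal.*

*(i) Every $G$-faithful seminorm has $G\ge\sigma(\Gamma-C\mathcal E)$. Hence the infimum of $G$ over all seminorms is $\sigma\Gamma+O(\sigma\mathcal E)$.*

*(ii) Let $J\ge2$ and let $\Omega$ be a separable seminorm. Suppose that for every $B^*\in\mathcal S(G)$, with probability at least $\delta$, there exists $\lambda>0$ for which $\lambda\Omega$ recovers the pattern. Then again $G\ge\sigma(\Gamma-C\mathcal E)$.*

*(iii) If a $G$-faithful seminorm leaves intermediate values intact, then as $m\to\infty$,*
$$
G\ge(1-o(1))\,\sigma\,\frac ms\sqrt{2\log(mJ)}.
$$

*Proof.* (i) By subadditivity, some matrix $E$ with a single nonzero row $x_A$, $|A|=s$, satisfies $\Omega(E)\ge\omega(1_{[s]})$. Take $B^*=GE$. If its pattern is recovered, then $\hat B$ equals $\hat uE$ plus a matrix with uniform rows, where $\hat u>0$. Thus $R\in\partial\Omega(E)$, and
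$$
\Omega(E)=\langle R,E\rangle<G\|E\|_F^2+\langle Z,E\rangle.
$$
Here $\|E\|_F^2=s(m-s)/m\ge1/2$, so $\langle Z,E\rangle\le C\sigma\|E\|_F^2$ outside an event of probability $\delta/2$. Consequently,
$$
G+C\sigma\ge\frac{m}{s(m-s)}\,\omega(1_{[s]}). \tag{11}
$$
By Theorem 3, the right side is at least $\bar w_s(d^-)$. Now apply (8). The matching upper bound is Theorem 5 with $\mu=0$.

(ii) Let $\alpha$ be the maximum of $\Omega_j(1_A)$ over $j\le J$ and $|A|=s$. After relabeling, it is attained at $(J,A)$, and $\alpha>0$ by Remark 2. Fix row $J$ of the truth at $Gx_A$. The argument for (11) shows that, outside an event of probability $\delta/2$, every successful $\lambda$ satisfies
$$
\lambda\le\lambda_0:=\frac{s(m-s)(G+C\sigma)}{m\alpha}.
$$

Let the first $J-1$ rows of $B$ be two-valued vectors in $\mathcal V_s$, and take large multiples of them as the true rows. With probability at least $\delta/2$, some $\lambda\le\lambda_0$ succeeds. This event meets the event (10). There $R_j\in\lambda\partial\Omega_j(\beta_j)$ for $j<J$, so some peeling step $V$ satisfies
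$$
\lambda\{\Omega(B+|u|V)-\Omega(B)\}\ge|u|q_{ai}\ge0.
$$
The inequality persists with $\lambda_0$ in place of $\lambda$. Hence Lemma 4 holds for two-valued $\beta,\beta'$ and the profile of $\lambda_0\sum_{j<J}\Omega_j$, with $J-1$ in place of $J$.

For $\beta=1_{[s]}$, the proof of Theorem 3 meets only two-valued vectors. The profile at $1_{[s]}$ is at most $\lambda_0\alpha$, so (11) holds again. Replacing $J$ by $J-1$ changes $d_a^-$ by $O(\sigma)$, and (8) applies.

(iii) Every $R\in\partial\Omega(B)$ is the residual for $Y=B+R$, so it vanishes at the intermediate entries of $B$. Thus $\Omega$ is constant when one entry moves between the minimum and the maximum of the other entries in its row. Since $m\ge3$, such moves connect any two vectors with the same extreme values. Therefore $\Omega$ depends only on the row ranges, and $\omega=\lambda\mathcal R$ for some $\lambda$.

Apply Lemma 4 to $1_{[a]}+v_{[a],a}=\frac a{a-1}1_{[a-1]}$ with $a=m-s$. This gives $\lambda\ge(m-s-1)d^-_{m-s}$, and (11) finishes the proof. ∎

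**Remark 4 (Existing Penalties).** By (iii), the gap condition of [1] has the right order for the range when $\log p\lesssim\log(mJ)$. Improving it with a seminorm requires shrinking intermediate values. The pairwise penalty $\lambda\sum_j\sum_{k<l}|\beta_{jk}-\beta_{jl}|$ does shrink them, but still pays a factor of order $m/s$. Indeed, its profile has $\omega(1_{[a]})=\lambda a(m-a)$, so Lemma 4 at $a=s+1$ and (11) give $G+C\sigma\ge m\,d^-_{s+1}/(s+1)$.

Theorem 3 covers all convex penalties, whereas Theorem 6 uses homogeneity. The following example shows that this hypothesis cannot be dropped.

**Theorem 7.** *For orthonormal designs and $\nu$ as in Theorem 5, there is a convex penalty that is $74\nu$-faithful for all $s$ and $J$. It satisfies $\|\hat B-Y\|_{\max}\le26\nu H_n$ for all $Y$.*

**Remark 5 (Optimality).** Let $s=1$. Fano's inequality, applied to the $mp$ matrices with a single nonzero entry $G$, shows that every estimator needs $G^2\ge\sigma^2\{\delta\log(mp)-\log2\}$. So the gap in Theorem 7 has optimal order. By (9) and Theorem 3, every faithful penalty has $\sup_Y\|\hat B-Y\|_{\max}\ge(1-1/m)\bar w_1(d^-)$. So the shrinkage also has optimal order when $\log p\lesssim\log(mJ)$.

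### C. Correlated Features

For the lasso with two features, the irrepresentable condition [13] holds at every correlation below one. Polar clustering behaves differently.

Say that a seminorm $\Omega$ *fails* on a design if some pattern occurring in $\mathcal S(1)$ has the following property. For every $B^*$ with that pattern and every $\sigma>0$,
$$
\mathbb P[\lambda\Omega\text{ recovers the pattern for some }\lambda>0]\le1/2.
$$

**Theorem 8.** *Let $q=\lfloor m/s\rfloor$, $\ell'=\sum_{l=2}^{q-1}1/l$ and $0<\mu<1$.*

*(i) Let $J\ge2$. Suppose that at every client, features 1 and 2 have correlation $\mu$ and all other pairs are orthogonal. If $\mu\ell'>1$, every separable seminorm fails. The range fails as soon as $\mu>s/(m-2s)$.*

*(ii) If $J\ge q$ and $2\mu\ell'>1$, every separable seminorm fails on some design of coherence at most $\mu$.*

Both $\ell$ and $\ell'$ equal $\log(m/s)+O(1)$. For $J\ge m/s\to\infty$, Theorems 5 and 8 therefore locate the coherence threshold of the best separable seminorm at
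$$
\frac{1+o(1)}{2\log(m/s)}.
$$

*Proof.* Suppose $\Omega$ fails on none of the designs in question. Consider any admissible pattern whose rows take at most two values. For some $B^*$ with this pattern, the success probability exceeds $1/2$. So there is a noise value $Z$ such that both $Z$ and $-Z$ succeed, with parameters $\lambda_\pm$ and residuals $R^\pm\in\lambda_\pm\partial\Omega(B^*)$. By (7),
$$
R:=\frac{R^++R^-}{\lambda_++\lambda_-}\in\partial\Omega(B^*)
$$
has columns $\Sigma_kU_{\cdot k}$, where each row of $U$ is constant on the poles of the same row of $B^*$.

Let $\alpha$ be the minimum of $\Omega_j(1_A)/s$ over $|A|=s$, with $j\le2$ in (i) and $j\le q$ in (ii). After relabeling, it is attained at $(1,A_1)$. Remark 2, applied in case (ii) to the orthonormal design, shows that $\alpha>0$.

Give row 1 the pattern of $1_S$, where $a=|S|\le m-s$, and let $A\subsetneq S$ have size $s$. Since $R_1\in\partial\Omega_1(1_S)$,
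$$
\frac{\Omega_1(1_{S\setminus A})}{a-s}-\frac{\Omega_1(1_S)}{a}\ge\frac saD,\qquad D:=\operatorname{avg}_{S\setminus A}R_1-\operatorname{avg}_AR_1. \tag{12}
$$
Extend $A_1$ to disjoint sets $A_1,\dots,A_{q-1}$ of size $s$. Take $S=A_1\cup\dots\cup A_l$ and $A=A_l$ for $l=2,\dots,q-1$. If the other rows can always be chosen so that $D\ge c\mu\alpha$, then (12) telescopes to $\alpha\ge c\mu\alpha\ell'$. It remains to obtain $c=1$ in (i) and $c=2$ in (ii).

(i) Give row 2 the pattern of $-1_A$, and let the remaining rows be uniform. The rows of $R=\Sigma U$ sum to zero, hence so do those of $U$. Thus $U_1=u_1x_S$ and $U_2=-u_2x_A$ for some scalars $u_1,u_2$, and
$$
0\le\Omega_1(1_S)=\langle R_1,1_S\rangle=(1-a/m)(au_1-\mu su_2),
$$
$$
\alpha\le\Omega_2(1_A)/s=-\operatorname{avg}_AR_2=(1-s/m)u_2-\mu(1-a/m)u_1.
$$
Eliminating $u_1$ gives $\alpha\le u_2\{1-s/m-\mu^2(s/a-s/m)\}$. The expression in braces lies in $(0,1)$, so $u_2\ge\alpha$ and $D=\mu u_2\ge\mu\alpha$.

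For the range, $\alpha=1/s$. Then (12) with $a=m-s$ gives $\mu\le s/(m-2s)$.

(ii) At the clients in $A_i$, let features $1$ and $i+1$ have correlation $\mu$. Let all other correlations vanish. This design has coherence $\mu$.

At step $l$, give row $i+1$ the pattern of $\varsigma_i1_{A_i}$, where $\varsigma_i=1$ for $i<l$ and $\varsigma_l=-1$. Let the remaining rows be uniform. On $A_i$, the row $R_{i+1}$ is constant, so it equals $\varsigma_i\Omega_{i+1}(1_{A_i})/s$. On the same set, $R_1=(1-\mu^2)U_1+\mu R_{i+1}$. Since $U_1$ is constant on $S$, we obtain $D\ge2\mu\alpha$. ∎

## V. Summary

The range pays the imbalance $m/s$ twice: in the gap it needs and in the correlation it tolerates. Laplace-type scores reduce both costs to $\log(m/s)$. No seminorm improves the resulting gap, even in its leading constant, and no separable seminorm tolerates coherence of a larger order. Convex penalties without homogeneity reach the information-theoretic order of the gap, although they must shrink strong signals as much as the best seminorm.

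These limits concern the pattern of the penalized estimate itself, so procedures that regroup coefficients afterwards are not covered. The gap lower bounds are proved for orthonormal designs, and the coherence bounds for separable seminorms. Rank-deficient client designs, and the coherence tolerated by general convex penalties, are not settled here.

## Appendix: Further Technical Details

### A.1 Proof of Lemma 1

(i) By (3) and the concavity of $F$,
$$
\Lambda_w(x\wedge x')+\Lambda_w(x\vee x')\le\Lambda_w(x)+\Lambda_w(x').
$$
Let $y\le y'$ entrywise have proximal points $x,x'$, and put $\zeta=(x-x')_+$. Add the subgradient inequalities from $x$ to $x-\zeta$ and from $x'$ to $x'+\zeta$. This gives $0\ge\langle y'-y,\zeta\rangle+\|\zeta\|_2^2$, so $\zeta=0$. The proximity operator thus preserves order. It also commutes with shifts, so it is nonexpansive in $\ell_\infty$.

Form $r$ by averaging the first $s$ entries of $w$, averaging the last $s$, and arranging the result in the order of $\beta$. Then $r\in\partial\Lambda_w(\beta)$ and $\|r\|_\infty=\bar w_s$. Since $\beta=\operatorname{prox}_{\Lambda_w}(\beta+r)$, the claim follows.

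(ii) By symmetry, it suffices to treat the top pole $S$, of size $a$. Put $y=\beta+z$ and $\phi(T)=\operatorname{avg}_Ty-\bar w_{|T|}$. By (4),
$$
\phi(T)\le\operatorname{avg}_T\hat\beta\le\max\hat\beta,
$$
with equality at the top pole of $\hat\beta$. That pole is therefore a maximizer of $\phi$ and contains every other maximizer. It suffices to show that $S$ maximizes $\phi$ and that no larger set does.

The $a$ largest entries of $y$ are those in $S$. So among sets of a given size at most $a$, some subset $T$ of $S$ is best, and $\phi(T)\le\phi(S)$ by hypothesis.

Among sets of size $l>a$, the best $T$ contains $S$. Concavity gives $F(l)-F(a)\ge-(l-a)\bar w_{m-a}$. With $G$ denoting the gap of $\beta$,
$$
l\phi(T)\le a\phi(S)+(l-a)\big(\max\beta-G+\|z\|_\infty+\bar w_{m-a}\big)<l\phi(S).
$$
The last step uses $\phi(S)\ge\max\beta-\|z\|_\infty-\bar w_a$ and $\bar w_a+\bar w_{m-a}\le\bar w_s+\bar w_n$. ∎

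### A.2 Proof of Lemma 2

The stated values of $\bar w_a$ satisfy $a\bar w_a-(a-1)\bar w_{a-1}=w_a(d)$, which proves the first formula. Subtracting (5) gives the margins for $a\le n$.

For $a>n$, put $b=m+1-a$. The margin is then $\frac b{m-b}\bar w_b+w_b$. Since $\sum_{l=b+1}^nd_l/l\ge d_b(n-b)/n$, we have $\bar w_b\ge d_b(m-b)/n$ and $w_b\ge d_n-d_bb/n$. So the margin is at least $d_n$.

Finally, $\bar w_{l-1}-\bar w_l=(\bar w_{l-1}-w_l)/l\ge d_{l\wedge n}/l\ge d_{a\wedge n}/a$ for $l\le a$. Sum over $i<l\le a$. ∎

### A.3 Proof of Theorem 5

Let $\varepsilon=(1-\delta)/6$. Consider a row $z$ of $Z$ and a pole $S$ of the corresponding true row, with $|S|=a$. With probability at least $1-2\varepsilon/J$,
$$
\|z_S\|_\infty\le\sigma\sqrt{2\log(2aJ/\varepsilon)},\qquad \|z_S\|_2\le\sigma\big(\sqrt a+\sqrt{2\log(J/\varepsilon)}\big).
$$
For nonempty $T\subsetneq S$ of size $i$, one of $T$ and $S\setminus T$ has at least $a/2$ elements. On the above event and for large $C_2$, we therefore have
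$$
|\operatorname{avg}_Tz-\operatorname{avg}_{S\setminus T}z|\le\|z_S\|_\infty+\sqrt{2/a}\,\|z_S\|_2\le d^+_{a\wedge n}+\frac{\nu}{4\sqrt a}.
$$
Multiply by $1-i/a$. The sequence $d_a^+/a$ is nonincreasing when $C_2\ge2$, so Lemma 2 and (6) yield
$$
|\operatorname{avg}_Tz-\operatorname{avg}_Sz|\le\bar w_i(d^+)-\bar w_a(d^+)+\frac\nu2(\bar g_i-\bar g_a). \tag{13}
$$
This holds for all poles of all nonuniform rows with probability at least $1-4\varepsilon$.

For a uniform row, define
$$
f(z)=\max_{\emptyset\ne T\subsetneq[m]}\frac{|\operatorname{avg}_Tz-\operatorname{avg}_{[m]}z|-\bar w_{|T|}(d^+)}{\bar g_{|T|}}.
$$
The function $f$ is 1-Lipschitz, because $\|x_T\|_2/|T|=\bar g_{|T|}$. By (13) with $a=m$, its median is at most $\nu/2$. Gaussian concentration gives $\mathbb P[f>\nu]\le(mp)^{-C_2^2/8}\le\varepsilon/p$. Also, $\mathbb P[\|Z\|_{\max}>\nu]\le\varepsilon$.

Thus, with probability at least $\delta$, we have $\|Z\|_{\max}\le\nu$, and every row of $Z$ satisfies the noise condition of Lemma 1(ii) for the scores $w^\circ$. We work on this event.

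Put $\Delta=\hat B-B^*$ and $h_{jk}=-\sum_{l\ne j}\Sigma_k[j,l]\Delta_{lk}$. By (7),
$$
\hat\beta_j=\operatorname{prox}_{\Lambda_w}(\beta_j^*+z_j+h_j).
$$
Lemma 1(i) gives $\|\Delta\|_{\max}\le\bar w_s+\nu+\mu\|\Delta\|_{\max}$. Hence
$$
2\|h\|_{\max}\le\frac{\eta}{\ell}\big(\bar w_s^\circ+\nu+\kappa\ell\big)=\kappa.
$$
It follows that $|\operatorname{avg}_Th_j-\operatorname{avg}_Sh_j|\le(1-i/a)\kappa\le\kappa(\bar e_i-\bar e_a)$. So $z_j+h_j$ satisfies the noise condition for $w$. Lemma 1(ii) recovers the pattern once the gap exceeds
$$
\bar w_s+\bar w_n+2\nu+\kappa=\bar w_s^\circ+\bar w_n^\circ+2\nu+\kappa(\ell+2)\le\frac{1+2\eta}{1-\eta}\big(\bar w_s^\circ+\bar w_n^\circ+2\nu\big).
$$
The result follows from (8). ∎

### A.4 Proof of Theorem 7

Put $L=12\nu$ and $w=26\nu e$. Let $\mathcal A$ be the closed set of vectors whose distinct values are at least $L$ apart. We use Asplund's convex function [14]
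$$
\psi(r)=\sup_{\xi\in\mathcal A}\big\{\langle\xi,r\rangle-\tfrac12\|\xi\|_2^2\big\}.
$$
Its subdifferential is the convex hull of the points of $\mathcal A$ nearest to $r$.

If $\xi$ is such a point, then $|\xi_k-r_k|$ is the distance from $r_k$ to the set of values of $\xi$. Otherwise, moving $\xi_k$ to a closer value would improve $\xi$. This distance is less than $L$, since otherwise we could set $\xi_k=r_k$.

Apply to every row the penalty
$$
\Omega_0(\beta)=\max_{r\in\partial\Lambda_w(0)}\{\langle r,\beta\rangle-\psi(r)\}.
$$
It is finite, convex, even, and invariant under shifts and permutations. Let $\hat\beta=\operatorname{prox}_{\Omega_0}(y)$ and $r=y-\hat\beta$. By conjugacy,
$$
\hat\beta=x+x',\qquad x\in\partial\psi(r),\qquad r\in\partial\Lambda_w(x').
$$
In particular, $\|x-r\|_\infty\le L$ and $\|r\|_\infty\le w_1=26\nu H_n$.

Now let $y=\beta+z$, where $\|z\|_\infty\le\nu$ and $\beta$ is uniform or has gap at least $74\nu$. The noise bound holds in all rows with probability at least $\delta$. By symmetry, it suffices to recover the top pole $S$ of $\beta$.

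Permutation invariance and monotonicity of $\partial\Omega_0$ give $(r_k-r_l)(\hat\beta_k-\hat\beta_l)\ge0$. Hence $|r_k-r_l|\le|y_k-y_l|\le2\nu$ for $k,l\in S$.

Let $T$ be an upper level set of $x'$ with $1\le i=|T|<m$. Applying (4) to $T$, $T\setminus\{k\}$ and $T\cup\{l\}$ gives $r_k\ge w_i>w_{i+1}\ge r_l$ for $k\in T$ and $l\notin T$. So $T$ is also an upper level set of $r$, and by Lemma 2,
$$
\operatorname{avg}_Tr-r_l\ge\bar w_i-w_{i+1}\ge26\nu\qquad(l\notin T). \tag{14}
$$

*The residual separates $S$.* Suppose $S\ne[m]$. Let $k$ minimize $r$ on $S$, and let $l$ maximize $r$ off $S$. If $x_k'\le x_l'$, then $72\nu\le y_k-y_l\le2(r_k-r_l)+2L$. If $x_k'>x_l'$, then $\{x'\ge x'_k\}$ is an upper level set of $r$ containing $k$ but not $l$. It therefore equals $S$, and (14) applies. In both cases $r_k-r_l\ge24\nu=2L$.

*The top pole of $x'$ contains $S$.* This pole and $S$ are both upper level sets of $r$, so they are nested. If the pole were a proper subset of $S$, then (14) would contradict the fact that $r$ varies by at most $2\nu$ on $S$.

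*The top pole of $x$ equals $S$.* Let $\xi\in\mathcal A$ be nearest to $r$. For $k\in S$ and $l\notin S$, the separation gives $\xi_l<\min_Sr-L<\xi_k$. Replacing all entries of $\xi$ in $S$ by $\min_Sr$ therefore stays in $\mathcal A$, and leaves errors of at most $2\nu$ on $S$.

If $\xi$ were not constant on $S$, one of its errors on $S$ would be at least $(L-2\nu)/2=5\nu$. These errors are distances to a common set, so all of them would be at least $3\nu$. This contradicts the minimality of $\xi$. Hence every nearest point has top pole $S$, and so does their convex combination $x$.

It follows that $\hat\beta=x+x'$ has top pole $S$. ∎
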